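# Arbitrary Dynamics with Three Alleles in Migration–Selection Models without Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

Migration–selection models are a basic part of population genetics. With two alleles and no dominance, one equilibrium attracts every polymorphic initial state. We show that this fails for three alleles. We read the model as a network of agents that take natural gradient steps on private linear rewards and average the results with their neighbors, and we separate it into two time scales. On every smooth bounded habitat, with homogeneous diffusion and selection coefficients that depend only on position, three alleles can have arbitrarily many stable fully polymorphic equilibria, or a stable periodic orbit. In dimension at least two, they can reproduce any finite-dimensional vector field, to any $C^1$ accuracy, on an attracting invariant manifold. Each behavior occurs for an open set of selection coefficients, and the results also hold in stepping-stone networks. Finally, we give an explicit bistable example with three alleles and three demes, and prove that two demes never suffice.

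## 1 Introduction

Many populations occupy habitats in which different alleles are favored in different places. The balance between this selection and migration has been studied since Haldane (1948). It is a standard explanation for geographic gradients in allele frequency, called clines.

The simplest case has one locus and no dominance. It covers haploids, and diploids with additive fitnesses. If $p_i(x,t)$ is the frequency of allele $i$ and $s_i(x)$ is its selection coefficient, then

$$\partial_t p_i=\Delta p_i+p_i\,(s_i-\bar s)\ \text{ in }\Omega,\qquad \partial_\nu p_i=0\ \text{ on }\partial\Omega,\qquad \bar s=\sum_j s_jp_j. \tag{1}$$

Selection alone increases a linear function at each point, and migration alone is the heat equation. For two alleles with different coefficients, the combination is equally simple: a unique stable equilibrium attracts all initial states containing both alleles (Henry, 1981; Lou and Nagylaki, 2002).

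For more alleles, convergence has been proved only in special regimes. The subject and its unsolved problems are surveyed by Nagylaki and Lou (2008) and Lou, Nagylaki and Ni (2013). To our knowledge, the general question has remained open: *without dominance, must solutions converge, and must the stable equilibrium be unique?* We answer both parts negatively, with the smallest possible number of alleles.

The model resembles the multi-agent natural actor-critic framework of Trivedi and Hemachandra (2021). Their agents have private rewards, precondition gradients by their own Fisher information matrices, and communicate by consensus. Their analysis lets the consensus variables settle on a fast time scale and then studies a slow ODE. Equation (1) has the same ingredients: locations are agents, selection is a natural gradient step, and migration is consensus.

The two time scales arise as follows. The local inverse Fisher matrix is a diagonal matrix minus a rank-one matrix. When all alleles but one are rare, the diagonal part and consensus quickly determine the spatial shapes of the rare alleles. The rank-one part slowly changes their amplitudes. We prescribe the shapes and solve for the selection coefficients. One allele can occupy many almost isolated regions, each with its own slow amplitude (Theorem 2). Where regions of different alleles overlap, the two directions of interaction can be chosen independently (Lemma 1). This is enough to approximate any vector field (Theorem 1).

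**Organization of the paper:** Section 2 sets up the models and states the main theorem. Section 3 constructs the selection coefficients. Section 4 derives the slow equation and proves the main theorem. Section 5 treats finite networks, and Sections 6 and 7 discuss earlier work and remaining questions. Appendix A proves the spectral estimates, and Appendix B states the classical results that we use.

## 2 Migration–selection framework and natural gradients

The alleles are $0,1,\dots,n$. Subtracting $s_0$ from every coefficient does not change (1), so we set $s_0=0$. The state is $p=(p_1,\dots,p_n)\in C(\bar\Omega)^n$, with $p_0=1-\sum_{i\ge1}p_i$. It is *fully polymorphic* if $p_0,\dots,p_n$ are positive everywhere. Stability refers to the supremum norm.

**X. 1.** *The habitat $\Omega\subset\mathbb R^d$ is a bounded connected open set with smooth boundary, or the cube $(0,1)^d$. The coefficients $s_i$ are continuous on $\bar\Omega$.*

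Under X. 1, the Neumann heat semigroup is a positive analytic contraction semigroup on $C(\bar\Omega)$, and

$$\|e^{t\Delta}\|_{L^2\to L^\infty}\le Ct^{-d/4},\qquad 0<t\le1. \tag{2}$$

On a finite set of demes, $\Delta$ is replaced by an irreducible matrix $L$ with nonnegative off-diagonal entries and zero row sums:

$$\dot p_i=Lp_i+p_i(s_i-\bar s). \tag{3}$$

The version with discrete generations has a small step size $\beta>0$ and a stochastic migration matrix $c=I+\beta L$:

$$p_i(x)\leftarrow\sum_{x'}c(x,x')\,\frac{(1+\beta s_i(x'))\,p_i(x')}{1+\beta\bar s(x')}. \tag{4}$$

### 2.1 Selection and the Fisher information matrix

In the coordinates $p$, the distribution $(p_0,\dots,p_n)$ has Fisher information matrix $G(p)=\operatorname{diag}(1/p_i)+p_0^{-1}\mathbf 1\mathbf 1^\top$. The Sherman–Morrison formula gives

$$G(p)^{-1}=\operatorname{diag}(p)-pp^\top .$$

Give the agent at $x$ the private reward $J_x(p)=\sum_i s_i(x)p_i$. Then (1) reads

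$$\partial_tp=\Delta p+G(p)^{-1}\nabla J_x(p)=\big(\Delta+\operatorname{diag}(s)\big)p-p\,(s\cdot p). \tag{5}$$

The interpretation of selection as a gradient in this metric is due to Shahshahani (1979). The linear term in (5) will govern the fast time scale. All interaction between alleles comes from the rank-one term.

### 2.2 The realization theorem

A *box* is a product of compact intervals with nonempty interior.

**Definition 1.** A system *carries* a $C^1$ vector field $Y$ on a box $K\subset\mathbb R^k$ if there are $c>0$ and a $C^1$ embedding $\Theta$ of $K$ into its state space with two properties.

1. If $\dot\xi=Y(\xi)$ in $K$, then $t\mapsto\Theta(\xi(ct))$ solves the system.
2. Every compact asymptotically stable invariant set of $Y$ in the interior of $K$ is mapped to an asymptotically stable set of the system.

A field $X$ on $K$ is *realizable with $n+1$ alleles* if, for every $\eta>0$, there is a nonempty open set of coefficients $s\in C(\bar\Omega)^n$ for each of which (1) carries some $Y$ with $\|Y-X\|_{C^1(K)}<\eta$, with $\Theta(K)$ fully polymorphic.

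For a fixed number of alleles, realizability is preserved by $C^1$ limits, multiplication by positive constants, translations, and positive rescalings of the coordinates.

**Theorem 1.** *Assume X. 1.*

*(a) If $d\ge2$, every $C^1$ vector field on a box in $\mathbb R^k$, for every $k$, is realizable with three alleles.*

*(b) If $d=1$, every such field is realizable with $k+2$ alleles.*

*(c) If $d=1$, the van der Pol field $(\xi_1-\xi_1^3/3-\xi_2,\ \xi_1)$ is realizable with three alleles on every box.*

The proof is in Section 4.3.

**Corollary 1.** *On every habitat satisfying X. 1, each of the following occurs with three alleles, for a nonempty open set of selection coefficients:*

1. *at least any prescribed number of asymptotically stable fully polymorphic equilibria;*
2. *an asymptotically stable fully polymorphic periodic orbit;*
3. *if $d\ge2$, an attractor orbit equivalent to any prescribed hyperbolic attractor of a flow in $\mathbb R^k$, chaotic ones included.*

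*Proof.* Hyperbolic sinks, hyperbolic attracting cycles and hyperbolic attractors persist under small $C^1$ perturbations. Apply Theorem 1 to a scalar field with many hyperbolic sinks, to the van der Pol field, and to a field with the prescribed attractor. In the first case $k=1$, so part (b) also uses three alleles. ∎

## 3 Multi-well selection schemes

This section constructs the coefficients and identifies the interactions that they can produce.

### 3.1 Wells, profiles and selection coefficients

Partition $\{1,\dots,N\}$ into nonempty sets $I_1,\dots,I_n$. Each $a\in I_i$ labels a *well* $U_a$ of allele $i$.

**X. 2.** *Each well is an open ellipsoid $U_a=\{\rho_a>0\}$ with closure in $\Omega$, where $\rho_a$ is a strictly concave quadratic polynomial. Wells of the same allele have disjoint closures.*

For $d=1$ the wells are intervals. Wells of different alleles may overlap.

**X. 3.** *Each well has a profile $\psi_a\in C^\infty(\bar\Omega)$. It is positive on $U_a$, zero outside $U_a$, and equal to $e^{-1/\rho_a}$ at the points of $U_a$ near $\partial U_a$.*

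For small $\tau>0$, put

$$\phi_i=\tau+\sum_{a\in I_i}\psi_a,\qquad V_i=\frac{\Delta\phi_i}{\phi_i},\qquad H_i=\Delta-V_i,$$

with Neumann conditions. Thus $H_i\phi_i=0$. Given $r\in\mathbb R^N$, choose smooth functions $R_i$ equal to $r_a$ on $U_a$ for $a\in I_i$. We consider all coefficients in the open set

$$\|s_i+V_i-\tau^2R_i\|_\infty<\tau^3,\qquad i=1,\dots,n. \tag{6}$$

We write $\tilde O(z)$ for a quantity bounded by $Cz|\log\tau|^C$, where $C$ does not depend on $\tau$. Functions are measured in the supremum norm.

By X. 3, $|\Delta\psi_a|\le C\psi_a(1+|\log\psi_a|)^4$ on $U_a$. Treating $\psi_a\ge\tau$ and $\psi_a<\tau$ separately gives the first estimate below. The second follows because $V_i(\psi_a+\tau)=\Delta\psi_a$ on $U_a$:

$$V_i=\tilde O(1),\qquad H_i\psi_a=\tau V_i\mathbf 1_{U_a}=\tilde O(\tau)\quad(a\in I_i). \tag{7}$$

### 3.2 Transfer and interaction matrices

For $a\in I_i$, let $g_a\in H^1(\Omega)$ minimize $\int|\nabla g|^2$ among functions equal to $1$ on $U_a$ and $0$ on the other wells of allele $i$. Then $0\le g_a\le1$ and $\sum_{a\in I_i}g_a=1$. Moreover,

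$$\int\nabla g_a\cdot\nabla h=0\quad\text{if }h\in H^1(\Omega)\text{ vanishes on all wells of allele }i. \tag{8}$$

Set $T_{ab}=-\int\nabla g_a\cdot\nabla g_b$ for wells of the same allele, and $T_{ab}=0$ otherwise. The matrix $T$ depends on the wells but not on the profiles.

For distinct wells of one allele, Green's formula identifies $T_{ab}$ with the flux of $\nabla g_b$ out of $U_a$, so $T_{ab}\ge0$. If $d\ge2$, the complement of these wells is connected, and Hopf's lemma gives $T_{ab}>0$. If $d=1$ and the wells are consecutive, $T_{ab}$ is the reciprocal of the distance between them.

Finally, define

$$m_a=\int\psi_a^2,\qquad B_{ab}=\frac{T_{ab}}{m_a},\qquad A_{ab}=-\frac1{m_a}\int\psi_a^2\,\Delta\psi_b=\frac2{m_a}\int\psi_a\,\nabla\psi_a\cdot\nabla\psi_b. \tag{9}$$

We will show that the well amplitudes obey

$$\dot u=Bu+u\circ(r-Au), \tag{10}$$

where $\circ$ is the coordinatewise product.

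### 3.3 Relationship between the interaction coefficients

The weight $\psi_a$ in the last integral of (9) breaks the symmetry between $a$ and $b$. The next lemma shows that almost no relationship between the coefficients survives.

Call a matrix $A^*$ *admissible* if its diagonal is nonnegative and $A^*_{ab}=0$ whenever $U_a\cap U_b=\emptyset$.

**Lemma 1.** *Fix wells satisfying X. 2 and an admissible $A^*$. There are a sequence of families of profiles satisfying X. 3, and numbers $\omega>0$, along which $m_a\to1$ for all $a$ and $A/\omega\to A^*$.*

*Proof.* For each ordered pair with $U_a\cap U_b\neq\emptyset$, including $a=b$, choose a closed ball $D_{ab}\subset U_a\cap U_b$. Take the balls pairwise disjoint, with total volume less than $1/2$. Let $\zeta_{ab}$ be smooth and supported in $D_{ab}$, with $\int\zeta_{ab}^2=1$. For all other pairs set $\zeta_{ab}=0$.

Fix $\theta\in(0,1)$. Choose profiles with $m_a=1$ such that, on $D_{ab}$, we have $\psi_a=1$ and, if $b\ne a$, $\psi_b=\theta^3$. This is possible because X. 3 leaves a profile free away from an arbitrarily thin boundary layer. Put

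$$\chi_a=\sqrt{A^*_{aa}}\,\zeta_{aa}+\sum_{b\ne a}\big(\theta A^*_{ab}\zeta_{ab}+\theta^{-1}\zeta_{ba}\big),\qquad \psi_a^\omega=\psi_a+\omega^{-1/2}\chi_a\sin(\omega x_1).$$

Since $\chi_a$ has compact support in $U_a$, these are profiles for large $\omega$. They converge uniformly to $\psi_a$, and

$$\omega^{-1/2}\nabla\psi_a^\omega=\chi_a\cos(\omega x_1)\,\nabla x_1+O(\omega^{-1/2}).$$

The function $2\cos^2(\omega x_1)$ converges weakly to $1$. Hence the coefficients (9) of the new profiles satisfy $A_{ab}/\omega\to\int\psi_a\chi_a\chi_b$.

For $a\ne b$, this limit is $A^*_{ab}+\theta^3A^*_{ba}$. For $a=b$, it is

$$A^*_{aa}+\sum_{c\ne a:\ U_c\cap U_a\ne\emptyset}\big(\theta^2(A^*_{ac})^2+\theta\big).$$

Let $\theta\to0$ and take a diagonal sequence. ∎

**Remark 1.** With two alleles, $n=1$ and all wells are disjoint. Then $A$ is diagonal and (10) is a logistic patch model, in agreement with the two-allele theorem. A third allele makes overlaps possible.

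## 4 Convergence analysis

We first control the fast linear dynamics, then derive (10), and finally use (10) to approximate a given field.

### 4.1 Convergence on the fast time scale

**Lemma 2.** *Assume X. 1–X. 3 and fix $i$. There is $\gamma>0$ such that, for small $\tau$, the operator $H_i$ has a spectral projection $P_i$ whose range has a basis $(e_a)_{a\in I_i}$ with the following properties. Here $Q_i=I-P_i$.*

1. *In the supremum operator norm, $\|P_i\|=\tilde O(1)$ and $\|e^{tH_i}Q_i\|\le\tilde O(1)e^{-\gamma t}$ for $t\ge0$.*
2. *$e_a=\psi_a+\tilde O(\tau)$.*
3. *$H_ie_a=\tau^2\sum_{b\in I_i}B^\tau_{ba}e_b$, where $B^\tau_{ba}\to B_{ba}$ as $\tau\to0$.*
4. *$e_a\ge-\tilde O(\tau^2)$ and $\sum_{a\in I_i}e_a\ge\tau/2$ everywhere.*

The proof uses the representation of $-H_i$ as a Dirichlet form with weight $\phi_i^2$. It is given in Appendix A.

### 4.2 Convergence to the slow equation

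**Theorem 2.** *Under X. 1–X. 3, for every $r\in\mathbb R^N$, the field (10) is realizable with $n+1$ alleles on every box $K\subset(0,\infty)^N$.*

*Proof.* Take any $s$ satisfying (6). All estimates will be uniform in this choice. Substituting $p=\tau^2v$ in (5) gives

$$\partial_tv_i=H_iv_i+\tau^2\mathcal N_i(v),\qquad \mathcal N_i(v)=\tau^{-2}(s_i+V_i)v_i-v_i\sum_js_jv_j .$$

By (6) and (7), $\mathcal N$ is a quadratic polynomial with coefficients $\tilde O(1)$.

Regard $e_a$ and $\psi_a$, for $a\in I_i$, as vector-valued functions with only the $i$th component nonzero. Let $H,P,Q,B^\tau$ be the direct sums over the alleles. Write $v=\sum_au_ae_a+w$ with $w=Qv$, and let $\pi f$ be the coordinate vector of $Pf$ in the basis $(e_a)$. Then

$$\dot u=\tau^2\big(B^\tau u+\pi\mathcal N(v)\big),\qquad \dot w=Hw+\tau^2Q\mathcal N(v). \tag{11}$$

The projection $P$ is orthogonal in $L^2$. By Lemma 2(2), the Gram matrix of the $e_a$ is $\operatorname{diag}(m_a)+\tilde O(\tau)$. Therefore

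$$(\pi f)_a=\frac1{m_a}\int\psi_af_i+\tilde O(\tau)\|f\|_\infty,\qquad a\in I_i. \tag{12}$$

Truncate $u$ in the term $B^\tau u$, and the pointwise values of $v$ in $\mathcal N(v)$, smoothly outside a large bounded set independent of $\tau$. By Lemma 2(1), the invariant manifold theorem of Appendix B.1 applies with $M=\tilde O(1)$ and $\varepsilon=\tilde O(\tau^2)$. It gives an attracting invariant graph

$$w=\sigma(u),\qquad \|\sigma\|_{C^1}=\tilde O(\tau^2).$$

The truncation is inactive near the part of this graph over $K$. On $K$, the map $u\mapsto\sum_au_ae_a+\sigma(u)$ differs from $u\mapsto\sum_au_a\psi_a$ by $\tilde O(\tau)$ in $C^1$.

For $b\in I_j$, equations (6) and (7) give $s_j\psi_b=-\Delta\psi_b+\tilde O(\tau)$. Hence, on the graph,

$$\mathcal N_i(v)=\sum_{a\in I_i}u_a\psi_a\Big(r_a+\sum_{b=1}^Nu_b\Delta\psi_b\Big)+\tilde O(\tau),$$

with the error measured in $C^1$ as a function of $u$. Wells of one allele are disjoint, so (9), (11), (12) and Lemma 2(3) yield

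$$\dot u=\tau^2\big(Bu+u\circ(r-Au)+o(1)\big)\quad\text{in }C^1(K).$$

The map $\Theta(u)=\tau^2\big(\sum_au_ae_a+\sigma(u)\big)$ is an embedding, since $\pi\Theta(u)=\tau^2u$.

It remains to check positivity. Let $u_*>0$ be a lower bound for all coordinates on $K$. By Lemma 2(4),

$$v_i=u_*\sum_{a\in I_i}e_a+\sum_{a\in I_i}(u_a-u_*)e_a+\sigma_i(u)\ge\frac{u_*\tau}2-\tilde O(\tau^2)>0.$$

Also $p_0=1-O(\tau^2)>0$. Thus $\Theta(K)$ is fully polymorphic for small $\tau$. ∎

### 4.3 Proof of the realization theorem

*Step 1: arbitrary interactions.* Fix the wells. Apply Theorem 2 to the profiles of Lemma 1, replace $u$ by $u/\omega$, and pass to the limit. This shows that

$$\dot u=Tu+u\circ(r-Au) \tag{13}$$

is realizable on every box in $(0,\infty)^N$, for every $r$ and every admissible $A$.

*Step 2: directed transfer.* Divide the wells into *state wells*, *hidden wells* and *source wells*. Suppose that every hidden well $j$ satisfies

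$$\iota_j:=\sum_{b\text{ source}}T_{jb}>0. \tag{14}$$

For $\delta>0$, set $\ell_a=1$ on source wells, $\ell_a=\sqrt\delta$ on state wells, and $\ell_j=\delta\iota_j$ on hidden wells. Substitute $u_a=\ell_a\tilde u_a$ in (13) and multiply the field by $\delta$.

The new $r$ and $A$ still range over all vectors and all admissible matrices. The transfer coefficients become $\delta T_{ab}\ell_b/\ell_a$. As $\delta\to0$, all of them vanish except those from a source $b$ to a hidden well $j$. These equal $\nu_{jb}=T_{jb}/\iota_j$, and $\sum_b\nu_{jb}=1$.

Denote the state, hidden and source amplitudes by $\xi,y,z$. Let $\alpha_l,t_j$ be affine functions of $\xi$, and let $c_{lj}$ be real numbers. For $\kappa>0$, consider

$$\begin{aligned}\dot\xi_l&=\kappa\,\xi_l\Big(\alpha_l(\xi)+\sum_jc_{lj}y_j\Big),\\ \dot y_j&=\sum_b\nu_{jb}z_b+y_j\big(t_j(\xi)-y_j\big),\\ \dot z_b&=z_b(1-z_b).\end{aligned} \tag{15}$$

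This system is realizable on every positive box provided its interaction matrix is admissible. It suffices that $\alpha_l$ not depend on $\xi_l$, and that one variable occur in the bracket of another only when their wells intersect.

*Step 3: eliminating hidden and source wells.* For $\kappa=0$, system (15) has the manifold of equilibria

$$z_b=1,\qquad y_j=S(t_j(\xi)),\qquad S(t)=\tfrac12\big(t+\sqrt{t^2+4}\big)>0.$$

Its transverse eigenvalues are $-1$ and $-\sqrt{t_j(\xi)^2+4}$.

Fix a box $K\subset(0,\infty)^k$. Choose a positive box $K'$ whose interior contains the part of this manifold over $K$. For an open set of coefficients, (1) carries a field on $K'$ within $\kappa^2$ of (15) in $C^1$.

By Appendix B.2, for small $\kappa$ this field has a locally invariant attracting graph over $K$. The graph converges in $C^1$ to the manifold above as $\kappa\to0$. The field on it, divided by $\kappa$, therefore converges in $C^1(K)$ to

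$$X_l(\xi)=\xi_l\Big(\alpha_l(\xi)+\sum_jc_{lj}S(t_j(\xi))\Big). \tag{16}$$

Composing the two embeddings shows that (16) is realizable.

*Step 4: placing the wells.* Let $X$ be a given field, and translate its box into $(0,\infty)^k$. By Appendix B.3, applied to each $X_l(\xi)/\xi_l$, it is a $C^1$ limit of fields (16) with $\alpha=0$. For (a) and (b) it thus suffices to arrange, for any number of hidden wells, that each meets every state well and satisfies (14).

For (a), give allele 1 the $k$ state wells. Take them to be disjoint thin ellipsoids parallel to the first axis. Give allele 2 the hidden wells, taken to be disjoint thin ellipsoids parallel to the second axis, each crossing every state well. Add one source well for allele 2. This configuration fits in any ball, and (14) holds by Section 3.2.

For (b), let all state wells equal one interval $U$, and assign them to alleles $1,\dots,k$. Give allele $k+1$ disjoint subintervals of $U$, alternately source and hidden. Each hidden well is then consecutive to a source.

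For (c), give allele 1 a single state well $U$. Inside $U$, give allele 2 a second state well, followed by alternating source and hidden wells. Take $\alpha_1=-\xi_2$, $\alpha_2=\xi_1-1$ and $c_{2j}=0$, and let each $t_j$ depend only on $\xi_1$. By Appendix B.3, three alleles realize

$$\dot\xi_1=\xi_1\big(f(\xi_1)-\xi_2\big),\qquad \dot\xi_2=\xi_2(\xi_1-1)$$

on positive boxes, for every $C^1$ function $f$. Set $\xi=(1,1)+\theta\zeta$ and $f(1+\theta t)=1+\theta(t-t^3/3)$. Then

$$\dot\zeta_1=(1+\theta\zeta_1)(\zeta_1-\zeta_1^3/3-\zeta_2),\qquad \dot\zeta_2=(1+\theta\zeta_2)\zeta_1 .$$

As $\theta\to0$, this converges in $C^1$ on every box to the van der Pol field. ∎

## 5 Dynamics in stepping-stone networks and small networks

We now turn to finitely many demes. Large grids inherit all the preceding behavior, and bistability already appears with three demes.

### 5.1 Dynamics in stepping-stone networks

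Divide $(0,1)^d$ into $q^d$ equal cells and put a deme at each center. Let $\Delta_qf(x)=q^2\sum_{x'\sim x}(f(x')-f(x))$, where the sum is over nearest neighbors in the grid.

**Theorem 3.** *Theorem 1 and Corollary 1 hold for (3) with $L=\Delta_q$, where $q$ may depend on the target field and the accuracy.*

*Proof.* It suffices to prove Theorem 2 for grids, since Section 4.3 then applies unchanged. Use the normalized counting measure.

The eigenvectors of $-\Delta_q$ are the cosine products with frequencies $\mathbf k\in\{0,\dots,q-1\}^d$. After normalization they are bounded by $2^{d/2}$. Their eigenvalues are

$$\sum_j4q^2\sin^2(\pi k_j/2q)\ge4|\mathbf k|^2 .$$

Thus (2) holds uniformly in $q$.

Fix a small $\tau$ and an allele $i$, and let $H^q=\Delta_q-V_i$. Each eigenvalue of $H^q$ converges to the corresponding eigenvalue of $H_i$. Indeed, the matrix entries in the cosine basis converge, and the displayed bound makes coefficient vectors of bounded norm and energy relatively compact in $\ell^2$. The min–max principle then gives both inequalities.

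Let $P^q$ project onto the first $|I_i|$ eigenvectors of $-H^q$, and put $Q^q=I-P^q$. The argument of Appendix A.2 gives Lemma 2(1), with $\gamma/2$ in place of $\gamma$, uniformly for large $q$.

Since $V_i$ has compact support, each $e_a$ extends smoothly by even reflection. Therefore $H^qe_a=H_ie_a+o(1)$ uniformly on the grid as $q\to\infty$. Integrating the semigroup bound and using Lemma 2(3), we obtain

$$\|Q^qe_a\|_\infty\le\tilde O(1)\|Q^qH^qe_a\|_\infty\le\tilde O(\tau^2)\max_b\|Q^qe_b\|_\infty+o(1).$$

Hence $P^qe_a=e_a+o(1)$, and the matrix of $H^q$ in the basis $(P^qe_a)$ converges to $\tau^2B^\tau$.

For $q=q(\tau)$ large enough, this basis satisfies all four parts of Lemma 2. We may also require that the grid averages of $\psi_a^2$ and $\psi_a^2\Delta\psi_b$ be within $\tau$ of their integrals. The proof of Theorem 2 uses only these facts and the pointwise estimates (6) and (7). ∎

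**Corollary 2.** *There is a three-allele model on a finite chain of demes such that, for all small $\beta$, recursion (4) has a nonempty open set of fully polymorphic initial states whose orbits do not converge.*

*Proof.* Take a stable periodic orbit from Theorem 3 with $d=1$, and let $F$ be the field in (3). By the converse Lyapunov theorem (Wilson, 1969), the orbit has a smooth strict Lyapunov function. Choose a small compact sublevel set that is fully polymorphic and contains no zero of $F$.

Recursion (4) is $p\mapsto p+\beta F(p)+O(\beta^2)$. For small $\beta$, it maps this set into itself and has no fixed point there. No orbit in the set can converge. ∎

### 5.2 Dynamics in networks of two and three demes

Consider three demes in a row, with migration rate $1$ between neighbors. Let $s_0=0$ and

$$s_1=\Big(-3,\ 0,\ \frac37\Big)+\frac{273}{66}\,\epsilon\mathbf 1,\qquad s_2=\Big(-\frac15,\ -\frac1{12},\ \frac15\Big)+\frac{706}{469}\,\epsilon\mathbf 1. \tag{17}$$

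**Theorem 4.** *(a) For all small $\epsilon>0$, model (3) with coefficients (17) has two asymptotically stable equilibria.*

*(b) With two demes, model (3) has at most one asymptotically stable equilibrium, for any number of alleles and any coefficients.*

*Proof.* (a) Put $\phi_1=(1,4,7)$ and $\phi_2=(10,12,15)$. Then $s_a=-L\phi_a/\phi_a+\epsilon r_a$, with $r=(273/66,\,706/469)$. By Perron–Frobenius, the symmetric matrix $L-\operatorname{diag}(L\phi_a/\phi_a)$ has the simple top eigenvalue $0$, with eigenvector $\phi_a$. Direct computation gives

$$|\phi_1|^2=66,\qquad |\phi_2|^2=469,\qquad \big(-\langle\phi_a^2,L\phi_b\rangle\big)_{ab}=\begin{pmatrix}144&129\\375&331\end{pmatrix}.$$

Write $p_a=\epsilon(u_a\phi_a+w_a)$ with $w_a\perp\phi_a$, and apply Appendix B.1 as in (11). In the time $\epsilon t$, the field on the attracting graph is, up to $O(\epsilon)$ in $C^1$ on bounded sets,

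$$66\,\dot u_1=u_1(273-144u_1-129u_2),\qquad 469\,\dot u_2=u_2(706-375u_1-331u_2).$$

The points $(273/144,\,0)$ and $(0,\,706/331)$ are hyperbolic sinks, because $375\cdot273>706\cdot144$ and $129\cdot706>273\cdot331$. They persist as asymptotically stable equilibria.

To see that these are valid frequency vectors, apply the same reduction to each invariant two-allele subsystem. It gives an equilibrium near the corresponding sink, with one rare allele positive and the other zero. This equilibrium must lie on the attracting graph, so local uniqueness identifies it with the sink.

(b) Let $\mu_1=L_{21}$ and $\mu_2=L_{12}$. Then $L$ is self-adjoint for the weights $\mu$. Suppose $p$ and $p'$ are asymptotically stable equilibria, with mean fitness vectors $\bar s$ and $\bar s'$.

For every allele $i\in\{0,\dots,n\}$, the operator $L+\operatorname{diag}(s_i-\bar s')$ is negative semidefinite. If $i$ is present in $p'$, it has the positive null vector $p'_i$. If $i$ is absent, a positive top eigenvalue would let $i$ invade.

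For $i$ present in $p$, testing this operator with $p_i$ gives

$$\sum_x\mu_x\,p_i(x)^2\big(\bar s(x)-\bar s'(x)\big)\le0 .$$

Equality would make $p_i$ a null vector and force $\bar s=\bar s'$.

Some present allele has $p_i(1)\ge p_i(2)$, and some present allele has the reverse inequality. Hence $(1,1)$ is a nonnegative combination of the vectors $p_i^2$. If $\bar s\ne\bar s'$, it follows that $\sum_x\mu_x(\bar s(x)-\bar s'(x))<0$. Exchanging $p$ and $p'$ gives a contradiction.

Thus $\bar s=\bar s'$. The equilibrium equations are linear once $\bar s$ is fixed, so the segment from $p$ to $p'$ consists of equilibria. Asymptotic stability forces $p=p'$. ∎

## 6 Related work

The two-allele theory on bounded habitats goes back to Fleming (1975) and Henry (1981). Karlin and Campbell (1980) studied global stability for finitely many demes. With dominance, two alleles can already have many clines (Feltrin and Sovrano, 2018). Our coefficients have no dominance and do not depend on time or on allele frequencies.

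For multiple alleles, Nagylaki and Lou (2001, 2007) treated the Levene model and the limits of weak and strong migration. The closest work to ours is Lou and Nagylaki (2006), which studies (1) itself. They proved fixation under strong migration and analyzed the stability of equilibria containing one or two alleles. They also showed that, with three alleles, stability can change arbitrarily often as the strength of selection varies. Our results give multistability and sustained oscillation at fixed parameter values. Bürger (2014) reviews the finite-deme theory.

Realizing vector fields on invariant manifolds of parabolic equations is an established method (Poláčik, 1995; Dancer and Poláčik, 1999). Passing through an intermediate quadratic or neural-network system is an idea used by Vakulenko (2000). Those works can design the nonlinearity or add further inputs. In (1), all alleles diffuse equally, there are no source terms, and the same functions $s_i$ determine both the linear and the quadratic terms. Lemma 1 and Theorem 2 recover the needed freedom under these restrictions.

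Two other devices have familiar origins. Small eigenvalues of multi-well operators are related to capacities in metastability theory (Bovier, Gayrard and Klein, 2005). Small rapid oscillations that prescribe products of gradients go back to Nash (1954).

From Trivedi and Hemachandra (2021) we take the language of agent-wise natural gradients and consensus; their analysis also has two time scales. Our proofs do not rely on their theorems. Their agents average critic parameters, whereas the agents in (4) average their policies, so our nonconvergence results do not conflict with their convergence results.

## 7 Discussion

Absence of dominance forces simple dynamics only for two alleles. With three, neither convergence nor uniqueness of the stable equilibrium holds in general, on any habitat satisfying X. 1. In particular, there is no general Lyapunov function that is strictly monotone along nonstationary solutions. In learning terms, constant-step natural gradient updates followed by policy averaging can fail to converge even with three actions, linear rewards and a fixed symmetric network.

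The examples are specially constructed. All alleles but one are rare, and the selection coefficients vary rapidly in space. The parameter sets are open, but we do not estimate their size or claim that this behavior is typical.

Two questions remain. On an interval, we obtain cycles and multistability with three alleles, but use $k+2$ alleles for a general field in $\mathbb R^k$. We do not know whether three always suffice there. For two demes, we exclude multiple asymptotically stable equilibria but do not prove global convergence.

## Appendix A Proof of Lemma 2

We drop the index $i$, and all wells in this appendix belong to $I=I_i$. Since $\phi$ is constant near $\partial\Omega$, integration by parts gives

$$\int\nabla(\phi h)\cdot\nabla(\phi h')+\int V\phi^2hh'=\int\phi^2\,\nabla h\cdot\nabla h',\qquad h,h'\in H^1(\Omega). \tag{18}$$

In particular, $-H\ge0$.

### A.1 The spectral gap

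Let $g=\sum_au_ag_a$. Its gradient vanishes on the wells, and $\phi=\tau$ elsewhere. Thus

$$\int\phi^2|\nabla g|^2=\tau^2\int|\nabla g|^2,\qquad \int\phi^2g^2\ge\sum_am_au_a^2 .$$

By min–max, the first $|I|$ eigenvalues of $-H$ lie in $[0,C\tau^2]$.

Next suppose that $\int\psi_a^2h=0$ for every $a\in I$. The weight $\psi_a^2$ is comparable to $e^{-2/\rho_a}$, and $2/\rho_a$ is uniformly convex on $U_a$. The Poincaré inequality for uniformly log-concave measures (Brascamp and Lieb, 1976) gives

$$\int\psi_a^2h^2=\min_{c\in\mathbb R}\int\psi_a^2(h-c)^2\le C\int\psi_a^2|\nabla h|^2 .$$

The ordinary Poincaré inequality gives $\int h^2\le C\int|\nabla h|^2$, because a fixed weighted mean of $h$ vanishes. Moreover,

$$\tau^2+\sum_a\psi_a^2\le\phi^2\le2\Big(\tau^2+\sum_a\psi_a^2\Big).$$

Together these give $\int\phi^2h^2\le C\int\phi^2|\nabla h|^2$ on a subspace of codimension $|I|$. Hence all remaining eigenvalues of $-H$ are at least some $\gamma>0$ independent of $\tau$.

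Let $P$ project onto the first $|I|$ eigenfunctions, and define $e_a=P(\phi g_a)$.

### A.2 Proof of parts 1 and 2

Set $t_0=(1+\|V\|_\infty)^{-1}$. The comparison $|e^{tH}f|\le e^{t\|V\|_\infty}e^{t\Delta}|f|$, with (2) and (7), gives

$$\|e^{t_0H}\|_{L^2\to L^\infty}=\tilde O(1),\qquad \|e^{tH}\|_{L^\infty\to L^\infty}\le e\quad(0\le t\le t_0).$$

On the range of $P$, the inverse of $e^{t_0H}$ is bounded in $L^2$ uniformly in $\tau$. Hence $\|P\|_{L^2\to L^\infty}=\tilde O(1)$.

For $t\ge t_0$, factor $e^{tH}Q=e^{t_0H}e^{(t-t_0)H}Q$ and use the spectral gap. For $t\le t_0$, use the second bound above and $\|Q\|\le1+\|P\|$. This proves part 1.

By part 1 and (7),

$$Q\psi_a=-\int_0^\infty e^{tH}QH\psi_a\,dt=\tilde O(\tau).$$

Since $\phi g_a=\psi_a+\tau g_a$, we get $e_a=\psi_a-Q\psi_a+\tau Pg_a=\psi_a+\tilde O(\tau)$. This proves part 2 and shows that the $e_a$ form a basis of the range of $P$.

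### A.3 Proof of part 3

The range of $P$ is invariant under $H$, so the identity in part 3 defines $B^\tau$. Put $h_a=e_a/\phi$. By (18) and A.1,

$$\tau^2\int|\nabla h_a|^2\le\int\phi^2|\nabla h_a|^2\le C\tau^2 .$$

By part 2, $h_a\to\delta_{ab}$ locally uniformly on $U_b$. Thus $h_a$ is bounded in $H^1(\Omega)$, and every weak limit agrees with $g_a$ on all wells. Equation (8) then gives

$$\int\nabla h_a\cdot\nabla g_c\longrightarrow\int\nabla g_a\cdot\nabla g_c=-T_{ca}.$$

Test $He_a=\tau^2\sum_bB^\tau_{ba}e_b$ against $\phi g_c$. Since $\phi=\tau$ wherever $\nabla g_c\ne0$, equation (18) yields

$$\sum_bB^\tau_{ba}\int e_b\,\phi g_c=-\int\nabla h_a\cdot\nabla g_c .$$

The integrals on the left converge to $m_b\delta_{bc}$. Therefore $B^\tau_{ca}\to T_{ca}/m_c=B_{ca}$.

### A.4 Proof of part 4

First, $\sum_ae_a=P\phi=\phi\ge\tau$. Next, for any $t>0$,

$$e_a=e^{tH}(\phi g_a)-e^{tH}Q(\phi g_a)-P(e^{tH}-1)e_a .$$

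The first term is nonnegative. Take $t=|\log\tau|^2$. The second term is $\tilde O(\tau^2)$ by part 1. The third is at most $\|P\|_{L^2\to L^\infty}\,Ct\tau^2=\tilde O(\tau^2)$ in absolute value, by A.1. Hence $e_a\ge-\tilde O(\tau^2)$. ∎

## Appendix B Background results

### B.1 Attracting invariant graphs (Henry, 1981, Section 6.1)

Let $\mathcal A$ generate an analytic semigroup on a Banach space $E$, with $\|e^{t\mathcal A}\|\le Me^{-\gamma t}$. Consider

$$\dot u=f(u,w),\qquad \dot w=\mathcal Aw+g(u,w)$$

on $\mathbb R^N\times E$. Suppose $f$ and $g$ are $C^2$, with bounded second derivatives and $C^1$ norms at most $\varepsilon$.

There are absolute constants $c_0,C_0>0$ such that, if $M\varepsilon\le c_0\gamma$, the system has an invariant $C^1$ graph $w=\sigma(u)$ with $\|\sigma\|_{C^1}\le C_0M\varepsilon/\gamma$. The graph attracts all solutions exponentially. A compact invariant set that is asymptotically stable within the graph is asymptotically stable for the whole system.

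The stated dependence on $M$ follows from the case $M=1$ by using the equivalent norm $\sup_{t\ge0}e^{\gamma t}\|e^{t\mathcal A}w\|$.

### B.2 Persistence of a manifold of equilibria (Fenichel, 1971, 1979)

Suppose a smooth finite-dimensional vector field vanishes on the graph of a smooth function over a neighborhood of a box $K$. Suppose also that all eigenvalues transverse to the graph have negative real part.

Then every sufficiently $C^1$-close field has a locally invariant, locally exponentially attracting $C^1$ graph over $K$. This graph converges in $C^1$ to the original one as the perturbation tends to zero. Compact invariant sets in its interior that are asymptotically stable within it are asymptotically stable in the ambient space.

### B.3 Approximation by ridge functions (Pinkus, 1999, Section 4)

Let $S\in C^\infty(\mathbb R)$ not be a polynomial. Then the functions $S(t(\xi))$, with $t$ affine, span a dense subspace of $C^1(K)$ for every box $K$.

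Indeed, difference quotients show that the closed span contains every derivative of $S(w\cdot\xi+b)$ with respect to $w$ at $w=0$. These derivatives are $\xi^{\mathbf j}S^{(|\mathbf j|)}(b)$. For each multi-index $\mathbf j$, some $b$ makes the last factor nonzero. The closed span therefore contains all polynomials, which are dense in $C^1(K)$.
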